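\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{algorithm,algpseudocode}

\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\FP}{\mathit{FP}}
\newcommand{\TC}{\mathit{TC}}
\newcommand{\Cost}{\textnormal{\textsc{Cost}}}

\begin{document}

\title{A Short Proof for Optimal Adaptive Thresholds in Anomaly-Based Intrusion Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Optimal Adaptive Thresholds}
\institute{}
\maketitle

\begin{abstract}
The operator of an anomaly detector pays for false alarms, for changes of the detection threshold, and for the damage that an attack does before it is noticed. Ghafouri, Abbas, Laszka, Vorobeychik, and Koutsoukos modeled this trade-off as a Stackelberg game with $T$ timesteps, nonnegative costs and damages, deterministic threshold schedules, and a finite set $\Delta$ of detection delays. They showed that an optimal schedule can be computed in $O(T^4|\Delta|^2)$ steps, by solving a constrained dynamic program for every candidate bound on the damage.

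In this paper, we prove their result without damage bounds or constrained subproblems. We regard each initial part of a schedule as a defense in a shorter game, and observe that three numbers summarize it. One replacement argument then shows that a single forward pass finds an optimum. The pass takes $O(T^4|\Delta|^2)$ steps, or $O(T^4|\Delta|)$ after a small change. The same observation gives a short, complete correctness proof for the original algorithm, once three lines of its pseudocode are corrected to agree with the text that accompanies it.
\end{abstract}

\section{Introduction}

An attack on a water network or a power grid is more harmful at some hours than at others. A sensitive detector is worth its false alarms at peak demand, but perhaps not at night. The operator therefore has a reason to vary the detection threshold over time, while an informed attacker will strike wherever the resulting schedule is weakest.

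Ghafouri et al.~\cite{ghafouri2016} formalized this conflict, and their main theorem states that their Algorithm~2 computes an \emph{optimal adaptive threshold}. The difficulty is that the defender's loss is a sum over timesteps plus a maximum over attacks. Their proof, presented as a sketch, separates the two terms in four stages. It derives a three-case recurrence for the least false-alarm cost under a damage bound $P$. It then extends the recurrence to costly threshold changes, argues by contradiction that optimizing over $P$ solves the game, and shows that finitely many values of $P$ suffice.

We show that the two terms need not be separated. If the game is stopped early, the thresholds chosen so far have a cost and a worst-case damage of their own, and one more timestep changes each by a one-line formula (Lemma~\ref{lem:step}). The formulas involve only the last delay, the number of attacks still undetected, and the worst damage so far. Among schedules of equal length that agree on these three numbers, it is thus enough to keep a cheapest one. This is the entire argument (Theorem~\ref{thm:main}). It involves no infeasible states, no case distinction on whether an attack is detected, and no outer search.

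The theorem of~\cite{ghafouri2016} names a specific algorithm, so we also deduce that statement directly from Lemma~\ref{lem:step} (Theorem~\ref{thm:original}). For this we must correct three lines in which the printed pseudocode departs from its authors' own proof. None of our proofs relies on an outside result. The counter of undetected attacks and the set of possible damage values come from~\cite{ghafouri2016}, and the general techniques are standard~\cite{jones,karp}. Our contribution is the shorter argument.

Sections~2 and~3 recall the model and the game. Section~4 contains the algorithm and the proofs, and Section~5 works through a small instance. Section~6 reviews earlier work, and Section~7 concludes.

\section{System Model}

We use the model of~\cite{ghafouri2016}. Table~\ref{tab:symbols} collects our notation.

\begin{table}[h]
\centering
\caption{List of Symbols}
\label{tab:symbols}
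\renewcommand*{\arraystretch}{1.15}
\begin{tabular}{|c|l|}
\hline
Symbol & Description \\ \hline\hline
$\bar\calD(a,b)$ & damage accumulated in timesteps $a,\dots,b$ \\
$\calS$ & set of all values $\bar\calD(a,b)$ \\
$\Delta$, $\FP(x)$ & attainable delays; false-positive rate at delay $x$ \\
$C$, $C_d$ & cost of a false alarm; cost of a threshold change \\
$K(u)$, $W(u)$, $\calL(u)$ & cost, worst-case damage, and loss of schedule $u$ \\
$\ell(u)$, $m(u)$ & last delay of $u$; number of attacks that $u$ leaves undetected \\ \hline
\end{tabular}
\end{table}

\subsection{Attack Model}

The timesteps are $1,\dots,T$. An attack that is running in timestep $k$ does damage $\calD(k)\ge0$ in that timestep. We write
\[
\bar\calD(a,b)=\sum_{k=a}^{b}\calD(k),
\qquad
\calS=\{\bar\calD(a,b)\mid 1\le a\le b\le T\}.
\]
The attacker never stops voluntarily, so we identify an attack with its starting time $a$.

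\subsection{Detector}

Each threshold determines a detection delay and a false-positive rate, and the rate decreases as the threshold grows. The attainable delays form a finite nonempty set $\Delta$ of nonnegative integers. As in~\cite{ghafouri2016}, we identify $x\in\Delta$ with the largest threshold having delay $x$, and we write $\FP(x)$ for its false-positive rate. Nothing is lost by this: passing to these largest thresholds preserves all delays and adds neither false alarms nor threshold changes.

\section{Problem Statement}

We state the game for every horizon $n\le T$. The game of~\cite{ghafouri2016} is the case $n=T$.

\subsubsection{Strategic Choices.}
The defender commits to a \emph{schedule} $u=(\delta_1,\dots,\delta_n)\in\Delta^n$. Knowing $u$, the attacker picks $a\in\{1,\dots,n\}$. The attack is detected in the first timestep $k\le n$ with
\begin{equation}\label{eq:detect}
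\delta_k\le k-a,
\end{equation}
and we denote this timestep by $\sigma(u,a)$. If there is none, the attack is \emph{undetected} and runs until $\sigma(u,a)=n$. This convention is implicit in the base case of the proof in~\cite{ghafouri2016}.

\subsubsection{Defender's Loss and Attacker's Payoff.}
The attacker receives $\bar\calD(a,\sigma(u,a))$. The defender loses this amount plus the \emph{cost}
\[
K(u)=C\sum_{k=1}^{n}\FP(\delta_k)+C_d\cdot\bigl|\{k<n\mid\delta_k\ne\delta_{k+1}\}\bigr|,
\qquad C,C_d\ge0.
\]

\subsubsection{Best-Response Attack and Optimal Adaptive Threshold.}
A best response maximizes the attacker's payoff. However ties are broken, the defender then loses
\[
\calL(u)=K(u)+W(u),
\qquad\text{where}\quad
W(u)=\max_{1\le a\le n}\bar\calD(a,\sigma(u,a)).
\]

\begin{definition}
(Optimal Adaptive Threshold): A schedule is an optimal adaptive threshold, or simply optimal, if it minimizes $\calL$ over $\Delta^T$.
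\end{definition}

\section{Selection of Optimal Thresholds}

\subsection{Adaptive Threshold in One Pass}

Let $\ell(u)$ be the last delay of a schedule $u$, and let $m(u)$ be the number of attacks that $u$ leaves undetected. The \emph{summary} of $u$ is the triple
\[
\bigl(\ell(u),\,m(u),\,W(u)\bigr).
\]
The empty schedule has cost $0$ and summary $(\bot,0,0)$. We write concatenation as juxtaposition. The price of using delay $x$ after delay $d$ is denoted by $c(d,x)$; it equals $C\cdot\FP(x)$, plus $C_d$ if $d\notin\{x,\bot\}$.

\begin{lemma}\label{lem:step}
If $1\le n\le T$, $u\in\Delta^{n-1}$, and $x\in\Delta$, then
\begin{align*}
K(ux)&=K(u)+c(\ell(u),x),\\
m(ux)&=\min\{m(u)+1,\;x\},\\
W(ux)&=\max\{W(u),\;\bar\calD(n-m(u),n)\}.
\end{align*}
\end{lemma}

\begin{proof}
The first formula restates the definition of $K$. If~\eqref{eq:detect} holds for an attack, it holds for all earlier attacks, so the undetected attacks are always the latest ones. Hence the attacks running in timestep $n$ are $a=n-m(u),\dots,n$. Those with $n-a<x$ remain undetected, which gives the second formula. Each running attack now has payoff $\bar\calD(a,n)$. Since $\calD\ge0$, this is no less than before, and it is largest for $a=n-m(u)$. All other payoffs are unchanged, which gives the third formula. \qed
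\end{proof}

\begin{theorem}\label{thm:main}
The output of Algorithm~\ref{alg:main} is an optimal adaptive threshold.
\end{theorem}

\begin{algorithm}[h]
\caption{One-Pass Computation of an Optimal Adaptive Threshold}
\label{alg:main}
\begin{algorithmic}[1]
\State $F\gets\{\text{the empty schedule}\}$
\For{$n=1,\dots,T$}
  \State $F\gets\{ux\mid u\in F,\ x\in\Delta\}$ \label{line:extend}
  \State among members of $F$ with the same summary, keep only one of least cost \label{line:prune}
\EndFor
\State \textbf{return} a member of $F$ of least loss
\end{algorithmic}
\end{algorithm}

\begin{proof}
Let $u$ and $v$ have the same length and the same summary. By Lemma~\ref{lem:step}, appending the same delay to both keeps their summaries equal and adds the same amount to their costs. Repeating this, we get
\begin{equation}\label{eq:replace}
\calL(uz)-\calL(vz)=K(u)-K(v)\qquad\text{for every continuation }z.
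\end{equation}
We claim that $F$ always contains a prefix of an optimal schedule. This holds initially, and Line~\ref{line:extend} preserves it. If $uz$ is optimal and Line~\ref{line:prune} discards $u$ in favor of $v$, then $K(v)\le K(u)$, so $vz$ is optimal by~\eqref{eq:replace}. Thus Line~\ref{line:prune} preserves the claim as well, and after round $T$ the set $F$ contains an optimal schedule. \qed
\end{proof}

In running times, an arithmetic operation, a comparison, or an array access counts as one step.

\begin{proposition}\label{prop:time}
Algorithm~\ref{alg:main} can be implemented in $O(T^4|\Delta|^2)$ steps, and in $O(T^4|\Delta|)$ steps if redundant extensions are skipped.
\end{proposition}

\begin{proof}
Every value of $W$ lies in $\calS\cup\{0\}$, so there are $O(T^3|\Delta|)$ summaries. Tabulate and sort the values $\bar\calD(a,b)$ once. Representing $W$ by its rank, we can keep $F$ in an array indexed by summaries. Each entry holds a cost and a pointer to the schedule that it extends. By Lemma~\ref{lem:step}, it takes constant time to form an extension and compare it with the entry for its summary. There are $T$ rounds of $O(T^3|\Delta|^2)$ extensions each, which gives the first bound.

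For the second bound, group $F$ by the pair $(m,W)$ before Line~\ref{line:extend}. In each group, extend one cheapest member $v$ by every delay, and extend every other member $u$ by $\ell(u)$ only. A skipped extension $ux$ has $x\ne\ell(u)$, so
\[
K(vx)\le K(v)+C\cdot\FP(x)+C_d\le K(ux).
\]
It also has the same summary as $vx$, so Line~\ref{line:prune} may discard it. Only $O(T^3|\Delta|)$ extensions per round remain. \qed
\end{proof}

\subsection{The Algorithm of Ghafouri et al.}
\label{sec:original}

The computational result is now proved. We turn to Algorithm~2 of~\cite{ghafouri2016} itself, which reads as follows in our notation. For each $P\in\calS$, set $\Cost_P(T+1,\cdot,\cdot)=0$, and for $n=T,\dots,1$, $0\le m<n$, and $d\in\Delta\cup\{\bot\}$ compute
\begin{equation}\label{eq:cost}
\Cost_P(n,m,d)=\min_{x\text{ allowed}}
\bigl[\,c(d,x)+\Cost_P(n+1,\min\{m+1,x\},x)\,\bigr].
\end{equation}
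Here $\min\emptyset=\infty$, and $x\in\Delta$ is \emph{allowed} if $\bar\calD(n-m,n)\le P$, or if $x>m$ and $n<T$. Put $\TC(P)=\Cost_P(1,0,\bot)$, choose $P^*\in\calS$ minimizing $\TC(P)+P$, and output the successive minimizers in~\eqref{eq:cost} for $P^*$, starting from $(1,0,\bot)$. There are $O(T^4|\Delta|)$ table entries in total, each a minimum of at most $|\Delta|$ terms.

This is the algorithm described in the proof in~\cite{ghafouri2016}. The pseudocode in the arXiv version departs from it in three places, and Section~\ref{sec:example} shows that each must be corrected:
\begin{enumerate}
\item[(a)] Line~2 uses an undefined index $n$. If this is read as the starting time of the attack, the one-timestep sums are left out of $\calS$.
\item[(b)] Line~6 minimizes $\TC(P)$ instead of $\TC(P)+P$.
\item[(c)] Line~14 allows $x>m$ without a damage test even when $n=T$.
\end{enumerate}

\begin{theorem}\label{thm:original}
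With (a)--(c) corrected as above, the output of Algorithm~2 of~\cite{ghafouri2016} is an optimal adaptive threshold.
\end{theorem}

\begin{proof}
Follow a schedule $u=(\delta_1,\dots,\delta_T)$ through~\eqref{eq:cost}. By Lemma~\ref{lem:step}, the second argument in timestep $n$ is $m_n=m(\delta_1,\dots,\delta_{n-1})$, and $W(u)=\max_n b_n$, where $b_n=\bar\calD(n-m_n,n)$. If $W(u)\le P$, every $\delta_n$ is therefore allowed. Otherwise, take the last $n$ with $b_n>P$. Then $\delta_n$ is not allowed, since $\delta_n>m_n$ and $n<T$ would give $b_{n+1}=b_n+\calD(n+1)>P$.

Writing out the nested minima in~\eqref{eq:cost} now gives $\TC(P)=\min\{K(u)\mid u\in\Delta^T,\ W(u)\le P\}$, and the successive minimizers attain this value when it is finite. Every $u\in\Delta^T$ has $W(u)\in\calS$, so the output $u^*$ satisfies
\[
\calL(u^*)\le\TC(P^*)+P^*\le\TC(W(u))+W(u)\le\calL(u).
\]
Hence $u^*$ is optimal. \qed
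\end{proof}

\section{Numerical Example}
\label{sec:example}

Let $T=3$, $(\calD(1),\calD(2),\calD(3))=(7,4,2)$, and $\Delta=\{0,3\}$, with $\FP(0)=1/2$, $\FP(3)=0$, $C=6$, and $C_d=1$. Table~\ref{tab:example} lists all eight schedules.

\begin{table}[h]
\centering
\caption{Schedules of the Example}
\label{tab:example}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|c|cccccccc|}
\hline
$u$        & 000 & 003 & 030 & 033 & 300 & 303 & 330 & 333 \\ \hline\hline
$m(u)$     & 0   & 1   & 0   & 2   & 0   & 1   & 0   & 3   \\
$W(u)$     & 7   & 7   & 7   & 7   & 11  & 11  & 13  & 13  \\
$K(u)$     & 9   & 7   & 8   & 4   & 7   & 5   & 4   & 0   \\
$\calL(u)$ & 16  & 14  & 15  & \textbf{11} & 18 & 16 & 17 & 13 \\ \hline
\end{tabular}
\end{table}

\subsubsection{One-Pass Algorithm.}
Algorithm~\ref{alg:main} discards nothing in the first two rounds. In the third, $000$ and $030$ share the summary $(0,0,7)$, and the cheaper $030$ is kept. The output is $033$, with loss $11$.

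\subsubsection{Comparison.}
Here $\calS=\{2,4,6,7,11,13\}$. We have $\TC(P)=\infty$ for $P<7$, $\TC(7)=\TC(11)=4$, and $\TC(13)=0$. The corrected algorithm of Section~\ref{sec:original} thus picks $P^*=7$ and also returns $033$. With (a) alone left uncorrected, it searches $\{6,11,13\}$ and picks $P^*=13$. With (b) alone, it again picks $P^*=13$. With (c) alone, the zero-cost schedule $333$ is allowed for every $P$. In all three cases it returns $333$, with loss $13$.

\section{Related Work}

The closest work is that of Ghafouri et al.~\cite{ghafouri2016}, to whom the game and the theorem are due. Their algorithm already contains the counter $m$ and its update rule, and it searches over the set $\calS$. In Section~4.1, that set is needed only for counting steps. The same authors return to the problem in a journal article~\cite{ghafouri2019}. As we recall it, that article retains the damage bound and the outer search. We did not have its full text at hand, so our comparisons and corrections refer to~\cite{ghafouri2016} only. Laszka et al.\ study threshold selection for several detectors when damage does not vary with time~\cite{laszka}.

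In the optimization literature, Berman et al.\ treat network problems that combine a general cost with a bottleneck measure~\cite{berman}, and the search over damage bounds in~\cite{ghafouri2016} is in the same spirit. Keeping a cheapest representative of each class of equivalent decision sequences is the finite-state view of dynamic programming, developed by Karp and Held~\cite{karp}. Storing a running maximum in the state is also a known device. For example, Jones and Peet use it for objectives consisting of a sum and a maximum, with an application to battery scheduling~\cite{jones}. Lemma~\ref{lem:step} makes these ideas applicable here, because it turns the attacker's maximum over starting times into a running maximum over timesteps.

\section{Concluding Remarks}

We reproved the main result of~\cite{ghafouri2016} using one update lemma and one replacement argument. The resulting algorithm makes a single pass over the horizon, and a small change improves the running-time bound of~\cite{ghafouri2016} by a factor of $|\Delta|$. The same lemma verifies the corrected original algorithm. Like the original theorem, our results concern deterministic schedules. It would be interesting to know whether a comparably short argument applies when the defender may randomize.

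\end{document}
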